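# Second-order direct search from comparisons alone and its worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of a function of $n$ variables that is bounded below and has Lipschitz continuous gradient and Hessian. The only available operation is an exact comparison of the objective at two points. The aim is to poll a point where the gradient has norm below $\epsilon$ and no Hessian eigenvalue lies below a negative multiple of $\sqrt\epsilon$.

We show that comparisons give access, at logarithmic cost per coefficient, to a multiple of a quadratic model. The error of this model is independent of the dimension, and is large only when a comparably large decrease has already been found. This yields a deterministic direct-search method that needs $\tilde{\mathcal O}(n^2\epsilon^{-3/2})$ comparisons. Two randomized variants need $\tilde{\mathcal O}(n\epsilon^{-7/4})$ and $\tilde{\mathcal O}(n^2+n^{4/3}\epsilon^{-3/2})$ comparisons, with high probability. The last two bounds improve on earlier comparison-based ones, even for first-order optimality, and have the same order as those of accelerated methods using function values.

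By contrast, a method that learns only whether a trial point improves on the current iterate, and moves only when it does, needs exponentially many trials in the worst case.

## 1 Introduction

A direct-search method minimizes $f:\mathbb R^n\to\mathbb R$ by trying points around the current iterate and keeping a better one. In its original form it never uses the size of a function value [11]. It therefore applies when candidates can be ranked but not scored, and it is unaffected by a strictly increasing transformation of the objective. Its first-order theory rests on positive spanning sets, which contain a descent direction for every nonzero gradient.

The second-order theory is less satisfactory. Classical results concern curvature along the polling directions only [1], require directions that become dense in the sphere [2], or approximate the Hessian from numerical values [3]. Gratton, Royer, and Vicente [8] obtained the first second-order complexity bound for direct search, namely $\mathcal O(n^5\max\{\epsilon_g^{-3},\epsilon_H^{-3}\})$ evaluations for gradient and curvature tolerances $\epsilon_g$ and $\epsilon_H$. They looked for a second-order counterpart of the positive spanning property and settled on a finite-difference Hessian. They also suggested that randomization might lower the cost. Their work leaves open whether direct search must rely on numerical values to reach second-order optimality efficiently.

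We show that it need not. Call a point $x$ *$\epsilon$-critical* if

$$\|\nabla f(x)\|<\epsilon\qquad\text{and}\qquad\lambda_{\min}(\nabla^2f(x))>-\sqrt{\nu_H\epsilon},\tag{1.1}$$

where $\nu_H$ is a Lipschitz constant of the Hessian. Separate tolerances are covered by taking $\epsilon=\min\{\epsilon_g,\epsilon_H^2/\nu_H\}$.

Optimization by comparisons was analyzed for convex functions in [9, 10]. In the nonconvex case, Zhang and Li [18] reach (1.1) by a randomized method. The closest work is that of Wang, Zhang, Tao, Zhang, and Li [16], who estimate a normalized Hessian with $\tilde{\mathcal O}(n^2)$ comparisons and use it to visit a point with small gradient. The table compares these results with ours and with methods that use values. In the row for [4], each gradient is charged $n$ values.

| Method | Information | Order of optimality | Queries, up to logarithms |
|---|---|---|---|
| Gratton, Royer, Vicente [8] | values | second | $n^5\epsilon^{-3}$ |
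| Zhang, Gu [19] | values | second | $n\epsilon^{-7/4}$ |
| Adil et al. [4] | values | first | $n^2+n^{4/3}\epsilon^{-3/2}$ |
| Zhang, Li [18] | comparisons | second | $n^{3/2}\epsilon^{-5/2}$ |
| Wang et al. [16] | comparisons | first | $n^2\epsilon^{-3/2}$ |
| This paper, deterministic | comparisons | second | $n^2\epsilon^{-3/2}$ |
| This paper, randomized | comparisons | second | $n\epsilon^{-7/4}$ |
| This paper, randomized | comparisons | second | $n^2+n^{4/3}\epsilon^{-3/2}$ |

As in [16], our guarantees concern points visited by the method. One polled point is designated at each iteration, and at least three quarters of the designated points are $\epsilon$-critical. Section 5 explains why a deterministic method cannot in general single one out.

The main tool is Theorem 3.1. At a nonstationary point, the ordering of nearby points determines the gradient and Hessian up to two numbers: a common factor, and the curvature along the gradient. We recover the second number from the length of a chord of the level set. If the chord is too long to be measured, the resulting error is bounded in terms of a decrease that we have found. The common factor is never needed. An outdated model can therefore serve as a preconditioner, although the method cannot observe its scale, its accuracy, or the progress being made.

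Several ingredients are known. Assigning a number to a point through an equally good point on a line is Wold's construction of a utility function [17]. Bisection was used to find gradient directions in [10, 18]. The combination of a fast linear solver with a randomized search for negative curvature follows [5, 6, 12, 15]. Reusing Hessians was analyzed in [7], and the idea of preconditioning by an old Hessian, which produces the exponent $4/3$, is from [4].

Section 2 states the assumptions and shows that success and failure alone are insufficient. Section 3 constructs the model, Section 4 presents the method, and Section 5 bounds its complexity. Norms are Euclidean or spectral, and $[t]_+=\max\{t,0\}$. In the formal statements, $\mathcal O(\cdot)$ hides an absolute constant and $\tilde{\mathcal O}(\cdot)$ also hides logarithmic factors. Arithmetic is exact, and $n\ge2$.

## 2 Limits of polling based on success and failure

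We work under the following assumptions.

**Assumption 2.1** *The function $f$ is of class $C^2$ on $\mathbb R^n$. Its gradient is $\nu_g$-Lipschitz and its Hessian is $\nu_H$-Lipschitz, with $\nu_g,\nu_H>0$.*

**Assumption 2.2** *The initial point satisfies $f(x_0)-\inf f\le\Delta$, with $0<\Delta<\infty$.*

A *comparison* takes two points $x,x'$ and reports whether $f(x)<f(x')$.

The basic direct-search scheme of [8, Algorithm 2.1] only tests trial points against the current iterate. We say that a method is of *success/failure type* if it works as follows. At the iterate $x$ it chooses a trial point $z$ and a threshold $\rho\ge0$, and it learns only whether $f(z)<f(x)-\rho$. It may move only to a trial point that has passed this test. Its choices may be adaptive and random.

The next result extends to all such methods the spherical cap argument that Lucchi, Orvieto, and Solomou [13] gave for random search.

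**Theorem 2.1** *Let $\epsilon_H=\sqrt{\nu_H\epsilon}\le\nu_g/2$ and $\Delta\ge16\epsilon_H^3/\nu_H^2$. For every method of success/failure type and every $N$, there is a function satisfying Assumptions 2.1 and 2.2 with the following property. The point $x_0$ is a saddle point that is not $\epsilon$-critical, and the probability that one of the first $N$ trial points is successful or $\epsilon$-critical is at most*

$$N\,(2\epsilon_H/\nu_g)^{(n-1)/2}.$$

**Proof.** Take $x_0=0$, $\varrho=2\epsilon_H/\nu_H$, and $s=\sqrt{2\epsilon_H/\nu_g}\le1$. For a unit vector $v$, write $z_\perp=z-(v^\top z)v$ and define

$$f_v(z)=\frac{\nu_g}2\|z_\perp\|^2+2\epsilon_H\varrho^2\cos(v^\top z/\varrho).$$

This function satisfies both assumptions. At the origin its gradient is zero and its smallest Hessian eigenvalue is $-2\epsilon_H$.

If $f_v(z)<f_v(0)$, then $\frac{\nu_g}2\|z_\perp\|^2<\epsilon_H(v^\top z)^2$. If $z$ is $\epsilon$-critical, then $\cos(v^\top z/\varrho)<1/2$, so $\|z\|>\varrho$ and $\nu_g\|z_\perp\|<\epsilon=\epsilon_H\varrho/2$. In both cases,

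$$\|z_\perp\|<s\|z\|.\tag{2.1}$$

For fixed $z\neq0$ and uniformly distributed $v$, the probability of (2.1) is

$$\int_0^s\frac{u^{n-2}}{\sqrt{1-u^2}}\,du\Big/\int_0^1\frac{u^{n-2}}{\sqrt{1-u^2}}\,du\le s^{n-1},$$

as one sees by substituting $u=su'$ in the numerator.

Fix the random choices of the method, and consider the $N$ points that it proposes when every test fails. They do not depend on $v$. Unless one of them satisfies (2.1), they are the actual trial points on $f_v$, and none is successful or $\epsilon$-critical. A union bound gives probability at most $Ns^{n-1}$ on average over $v$, hence for some $v$. □

In particular, no polling set of polynomial size chosen in advance can do for negative curvature what a positive spanning set does for descent. We now show that it is enough to compare trial points with one another.

## 3 Quadratic models from comparisons

Fix a step size $\alpha>0$. In Sections 3 and 4 we replace $f$ by $x\mapsto f(\alpha x)/(\nu_H\alpha^3)$. For the algorithm, this only means that lengths are measured in units of $\alpha$. Set

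$$K=\frac{\nu_g}{\nu_H\alpha},\qquad\Gamma=\frac{\Delta}{\nu_H\alpha^3}.\tag{3.1}$$

The rescaled function has a 1-Lipschitz Hessian of norm at most $K$, and its initial gap is at most $\Gamma$. Thus

$$\Big|f(x+z)-f(x)-\nabla f(x)^\top z-\tfrac12z^\top\nabla^2f(x)z\Big|\le\tfrac16\|z\|^3,\tag{3.2}$$

$$\|\nabla f(x+z)-\nabla f(x)-\nabla^2f(x)z\|\le\tfrac12\|z\|^2.\tag{3.3}$$

We also fix a precision parameter

$$P\ge100\max\{n,K,\Gamma\},\tag{3.4}$$

and put $\Lambda=P^5$. Costs will depend on $P$ only through its logarithm.

Throughout this section, $x$ is a point with $f(x)\le f(x_0)$. A gradient step of size $1/K$ shows that $\|\nabla f(x)\|\le\sqrt{2K\Gamma}\le P/50$. Hence $\|\nabla f\|\le P$ within distance one of $x$.

### 3.1 Finding a point with a measurable slope

The gradient at $x$ may vanish, so we first look for a nearby point where it does not. We call $x$ *flat* if $\|\nabla f(x)\|<1$ and $\|\nabla^2f(x)\|<1$. At a flat point no model will be needed.

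**Definition 3.1** *A finite set $D$ of unit vectors is* revealing *at $x$ if*

$$\max_{d\in D}\max\big\{|d^\top\nabla f(x)|,\ |d^\top\nabla^2f(x)d|\big\}\ \ge\ \frac1P\max\big\{\|\nabla f(x)\|,\ \|\nabla^2f(x)\|\big\}.\tag{3.5}$$

A revealing set need not contain a direction of negative curvature, which is why small ones exist. We will use the standard bound

$$\Pr\big(|\xi^\top p|\le t\big)\le t\sqrt n\tag{3.6}$$

for a fixed unit vector $p$ and a uniformly distributed unit vector $\xi$. For $n\ge3$ it holds because the density of $\xi^\top p$ is at most $\sqrt{n/(2\pi)}$. For $n=2$ and $t\le1$, the probability equals $(2/\pi)\arcsin t$.

**Lemma 3.1** *(i) The set $D_{\rm full}=\{e_i\}_i\cup\{(e_i+e_j)/\sqrt2\}_{i<j}$ is revealing.*

*(ii) For independent uniform unit vectors $\xi_1,\xi_2$, the set $D_{\rm rand}=\{\xi_1,\xi_2,(\xi_1+\xi_2)/\|\xi_1+\xi_2\|\}$ is revealing with probability at least $1-3\sqrt{3n/P}$.*

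**Proof.** Let $\vartheta$ be the left side of (3.5), and let $H=\nabla^2f(x)$.

In case (i), the entries of the gradient are bounded by $\vartheta$. By polarization, those of $H$ are bounded by $2\vartheta$. Both norms are therefore at most $2n\vartheta\le P\vartheta$.

In case (ii), put $t=\sqrt{3/P}$. Three applications of (3.6) show that, except with probability $3t\sqrt n$,

$$|\xi_1^\top\nabla f(x)|\ge t\|\nabla f(x)\|,\qquad\|H\xi_2\|\ge t\|H\|,\qquad|\xi_1^\top H\xi_2|\ge t\|H\xi_2\|.$$

For the second inequality, take for $p$ an eigenvector whose eigenvalue has largest modulus. Polarization gives $|\xi_1^\top H\xi_2|\le3\vartheta$, and (3.5) follows. □

Let $r=P^{-2}$. Among $x$ and the points $x\pm rd$ with $d\in D$, find a best point $y_-$ and a worst point $y_+$. This takes at most $4|D|$ comparisons. Define

$$y=\frac{y_++y_-}2,\qquad v=\frac{y_+-y_-}{\|y_+-y_-\|},\qquad\kappa=v^\top\nabla f(y).\tag{3.7}$$

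Note that $\|y-x\|\le r$. The algorithm knows $y$ and $v$, but not $\kappa$.

**Lemma 3.2** *If $x$ is not flat and $D$ is revealing, then $P^{-4}\le\kappa\le P$.*

**Proof.** Let $\Sigma=f(y_+)-f(y_-)$. Applying (3.2) to the first and second central differences along $d\in D$ gives

$$\Sigma\ge2r|d^\top\nabla f(x)|-\frac{r^3}3,\qquad2\Sigma\ge r^2|d^\top\nabla^2f(x)d|-\frac{r^3}3.$$

For some $d$, one of the two absolute values is at least $1/P$. In either case $\Sigma\ge r^2/(3P)$.

Let $h=\|y_+-y_-\|/2\in(0,r]$. By (3.2) at $y$, we have $\Sigma\le2h\kappa+h^3/3$. Therefore

$$\kappa\ge\frac{\Sigma}{2r}-\frac{r^2}6\ge\frac{P^{-3}-P^{-4}}6\ge P^{-4}.$$

The upper bound follows from $\|\nabla f(y)\|\le P$. □

### 3.2 Using a line as a ruler

Assume the hypotheses of Lemma 3.2, and write

$$g=\nabla f(y),\quad H=\nabla^2f(y),\quad a=\frac g\kappa,\quad A=\frac{H-(v^\top Hv)\,aa^\top}{\kappa}.\tag{3.8}$$

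Then $a^\top v=1$ and $1\le\|a\|\le\Lambda$.

**Lemma 3.3** *For $\|q\|\le1$ and $\eta\in(0,1)$, the numbers $a^\top q$ and $q^\top Aq$ can be computed to accuracy $\eta$ with $\mathcal O(\log(P/\eta))$ comparisons.*

**Proof.** Let $\psi(z)=(f(y+z)-f(y))/\kappa$. Its gradient at the origin is $a$. Both the norm and the Lipschitz constant of its Hessian are at most $\Lambda$.

On $J=[-1/(2\Lambda),1/(2\Lambda)]$, the function $t\mapsto\psi(tv)$ has derivative at least $1/2$. For $\|z\|\le1/(8\Lambda^2)$ we have $|\psi(z)|\le2\Lambda\|z\|\le1/(4\Lambda)$. Hence there is a unique $R(z)\in J$ such that

$$f(y+R(z)v)=f(y+z),$$

and $|R(z)|\le4\Lambda\|z\|$. For $t\in J$, comparing $y+tv$ with $y+z$ tells us whether $t<R(z)$. Thus $R(z)$ can be computed by bisection.

Put $t=R(z)$ and $\beta=v^\top Hv/\kappa$. Expanding both sides of $\psi(tv)=\psi(z)$ to first order gives

$$|t-a^\top z|\le\tfrac\Lambda2(t^2+\|z\|^2)\le9\Lambda^3\|z\|^2.$$

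Since $|t+a^\top z|\le5\Lambda\|z\|$, it follows that $|t^2-(a^\top z)^2|\le45\Lambda^4\|z\|^3$. Expanding to second order gives

$$\Big|t+\tfrac\beta2t^2-a^\top z-\tfrac1{2\kappa}z^\top Hz\Big|\le\tfrac\Lambda6(|t|^3+\|z\|^3)\le11\Lambda^4\|z\|^3.$$

As $|\beta|\le\Lambda$, these estimates imply

$$\big|R(z)-a^\top z-\tfrac12z^\top Az\big|\le34\Lambda^5\|z\|^3\le\Lambda^6\|z\|^3.\tag{3.9}$$

Take $h=\eta/(4\Lambda^6)$, and compute approximations $R_\pm$ of $R(\pm hq)$ to accuracy $\Lambda^6h^3$. By (3.9), the quotient $(R_+-R_-)/(2h)$ is within $\eta$ of $a^\top q$, and $(R_++R_-)/h^2$ is within $\eta$ of $q^\top Aq$. □

By polarization, the vector $Aq$ can be computed to accuracy $\eta$ with $\mathcal O(n\log(P/\eta))$ comparisons.

### 3.3 Recovering the missing curvature

The matrices $\kappa A$ and $H$ differ by a rank-one term along the gradient, which may be very large. Step 3 of the following procedure corrects it.

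**Algorithm 3.1 (Model from comparisons)**

**Init.** *The point $x$ and the set $D$ are given. Set $\eta_0=\Lambda^{-2}$.*

1. *Compute $y$ and $v$ as in (3.7).*
2. *Using Lemma 3.3, compute $b$ with $\|b-a\|\le\eta_0$. Set $u=b/\|b\|$, and compute $c$ with $|c-u^\top Au|\le\eta_0$.*
3. *Set $w=y-u$. If $f(w)<f(y)$, set $t=1$. Otherwise bisect $[0,1]$: a midpoint $t'$ becomes the left endpoint if $f(y-t'u)<f(y)$, and the right endpoint if not. Stop when the length is at most $\eta_0$, and let $t$ be the right endpoint.*
4. *Return $b$ and $w$. Define, without forming it, the matrix*
$$B^\circ=A+\big(2\|b\|/t-c\big)uu^\top.$$

Products with $B^\circ$ are available only approximately. We answer requests for products so that all answers are *exact* for a single nearby symmetric matrix. This spares us a stability analysis later on.

Keep an orthonormal basis $q_1,\dots,q_j$ of the span of the vectors requested so far, with stored answers $p_1,\dots,p_j$. When a request leaves this span, extend the basis by a vector $q_{j+1}$ and compute $B^\circ q_{j+1}$ to accuracy $P^{-4}$. For each $i\le j$, replace the component of the result along $q_i$ by $p_i^\top q_{j+1}$. Store the outcome as $p_{j+1}$. Every request is answered from the stored vectors by linearity.

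After the last request, complete $q_1,\dots,q_j$ to an orthonormal basis. Let $B$ be the symmetric matrix with $q_l^\top Bq_i=q_l^\top p_i$ for $i\le j$ and $l\ge i$, and with the same entries as $B^\circ$ when both indices exceed $j$. The replacement rule gives $Bq_i=p_i$ for all $i\le j$. The components with $l\ge i$ were not replaced, so

$$\|B-B^\circ\|\le\sqrt{2n}\,P^{-4}\le P^{-3}.\tag{3.10}$$

The matrix $B$ may depend on the requests, but $B^\circ$ does not.

If $x$ is flat or $D$ is not revealing, we carry out the same operations with the same numbers of bisection steps, using $e_1$ whenever a zero vector must be normalized. The answers are then still products with some symmetric matrix $B$, although no accuracy is claimed.

**Theorem 3.1** *Algorithm 3.1 uses $\mathcal O(|D|+n\log P)$ comparisons and returns $w$ with $\|w-x\|\le2$. Each product with $B$ costs $\mathcal O(n\log P)$ comparisons. If $x$ is not flat and $D$ is revealing, then the number $\kappa\in[P^{-4},P]$ in (3.7) satisfies*

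$$\|\kappa b-\nabla f(x)\|\le1,\qquad\|\kappa B-\nabla^2f(x)\|\le1+2\,[f(x)-f(w)]_+.\tag{3.11}$$

*If $x$ is flat, then (3.11) holds with zero in place of $\kappa$.*

**Proof.** The costs follow from Lemma 3.3, and $\|w-x\|\le1+r$. The flat case is immediate. Assume now that $x$ is not flat and $D$ is revealing. The first inequality in (3.11) holds because its left side is at most $P\eta_0+Kr$.

For the second, define on $[0,1]$

$$\chi(s)=-\int_0^1u^\top\nabla f(y-\theta su)\,d\theta.$$

Then $\chi(s)=(f(y-su)-f(y))/s$ for $s>0$, and $\chi$ is $P$-Lipschitz. Moreover,

$$-\chi(0)=\kappa\,a^\top u\ge\kappa(\|a\|-2\eta_0)\ge\kappa/2.$$

If Step 3 uses bisection, then $\chi$ is negative at the left endpoint and nonnegative at the right endpoint throughout. Consequently $0\le\chi(t)\le P\eta_0$ and $t\ge\kappa/(2P)\ge1/(2\Lambda)$. Otherwise $t=1$ and $|\chi(t)|=f(y)-f(w)$. In both cases, (3.2) gives

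$$\Big|u^\top Hu-\frac{2g^\top u}t\Big|\le\frac t3+\frac{2|\chi(t)|}t\le\frac13+2[f(y)-f(w)]_++4P\Lambda\eta_0.$$

We also have $|\kappa\|b\|-g^\top u|=\kappa|(b-a)^\top u|\le P\eta_0$. The definition of $B^\circ$ therefore gives

$$\Big|\kappa u^\top B^\circ u-\frac{2g^\top u}t\Big|\le P\eta_0+4P\Lambda\eta_0.$$

By (3.8) and $bb^\top=\|b\|^2uu^\top$, the matrix $\kappa B^\circ-H$ is a multiple of $uu^\top$ plus

$$E=(v^\top Hv)(bb^\top-aa^\top),\qquad\|E\|\le3P\Lambda\eta_0.$$

Hence

$$\|\kappa B^\circ-H\|\le|u^\top(\kappa B^\circ-H)u|+2\|E\|\le\frac13+2[f(y)-f(w)]_++15P^{-4}.$$

Finally, $\kappa\|B-B^\circ\|\le P^{-2}$, $\|H-\nabla^2f(x)\|\le P^{-2}$, and $|f(y)-f(x)|\le1/P$. Adding these errors proves (3.11). □

## 4 A second-order direct-search method based on comparisons

### 4.1 Polling sets derived from the model

We ask the following of a polling set.

**Definition 4.1** *A nonempty finite subset $S$ of the closed unit ball is* adequate *for a vector $\hat g$ and a symmetric matrix $\hat H$ if at least one of the following holds:*

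*(a) $\hat g^\top s+\frac12s^\top\hat Hs\le-4$ for some $s\in S$;*

*(b) $\lambda_{\min}(\hat H)\ge-22$, and $\|\hat g+\hat Hs\|\le22$ for some $s\in S$.*

We need a set that is adequate for $(\kappa b,\kappa B)$ and can be computed without knowing $\kappa$. If $B$ is known entirely, one step suffices.

**Lemma 4.1** *Let $s$ minimize $b^\top s+\frac12s^\top Bs$ over the unit ball. Then $\{s\}$ is adequate for $(\kappa b,\kappa B)$ for every $\kappa>0$.*

**Proof.** The same $s$ minimizes the model multiplied by $\kappa$. By the trust-region optimality conditions [14], there is $\mu\ge0$ such that

$$(\kappa B+\mu I)s=-\kappa b,\qquad\kappa B+\mu I\succeq0,\qquad\mu(1-\|s\|)=0.$$

The scaled model value is $-\frac12s^\top(\kappa B+\mu I)s-\frac\mu2\|s\|^2\le-\mu/2$. Thus (a) holds if $\mu\ge8$, and (b) holds otherwise. □

The next procedure uses far fewer products when a matrix $M$ approximating $B$ is available. We denote by $T_\ell$ the Chebyshev polynomial of degree $\ell$.

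**Algorithm 4.1 (Polling set from products)**

**Init.** *A symmetric matrix $M$ and a number $\Theta\in[10,P]$ are given. Set $\tau=1/(8\Theta)$ and $\ell=\lceil3\tau^{-1/2}\ln P\rceil$. Define the polynomial $\varphi$ by*
$$1-t\,\varphi(t)=T_\ell(1+2\tau-2t)/T_\ell(1+2\tau).$$
*Draw a uniform unit vector $\xi$, and set $S=\emptyset$.*

*For each power of two $\sigma\in[1/P,2P^4]$, perform the following steps with $(b,B,M)$ replaced by $(b,B,M)/\sigma$.*

1. *Add $\pm v_0$ to $S$, where $v_0$ is a unit eigenvector for $\lambda_{\min}(M)$. If $\lambda_{\min}(M)<-2\Theta$, go to the next $\sigma$.*
2. *Set $Q=M+3\Theta I$, and write $C_\mu=Q^{-1/2}(B+\mu I)Q^{-1/2}$.*
3. *Compute $v_1=Q^{-1/2}T_\ell(I-2C_8)\xi$. If $v_1\ne0$, add $\pm v_1/\|v_1\|$ to $S$.*
4. *Compute $p=-Q^{-1/2}\varphi(C_{10})Q^{-1/2}b$, and add $p/\max\{1,\|p\|\}$ to $S$.*

The procedure requests $\mathcal O(\sqrt\Theta\log^2P)$ products and returns $\mathcal O(\log P)$ steps.

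**Lemma 4.2** *Suppose that $x$ is not flat, $D$ is revealing, and $M$ is fixed before $\xi$ is drawn. With conditional probability at least $1-2\sqrt n/P$ over $\xi$, the following implication holds. If*

$$\kappa\|b\|\le P,\qquad\kappa\|B\|\le P,\qquad\kappa\|B-M\|\le\Theta,\tag{4.1}$$

*then $S$ is adequate for $(\kappa b,\kappa B)$.*

**Proof.** One of the values $\sigma$ satisfies $1\le\kappa\sigma<2$. Divide $b,B,B^\circ,M$ by this value and keep the same names. Then (3.10) gives $\|B-B^\circ\|\le P^{-2}$, and (4.1) gives

$$\|b\|\le P,\qquad\|B\|\le P,\qquad\|B-M\|\le\Theta.$$

It suffices to prove for $(b,B)$ either (a), or (b) with 11 in place of 22.

If $\lambda_{\min}(M)<-2\Theta$, then $v_0^\top Bv_0<-\Theta\le-10$, and one of $\pm v_0$ satisfies (a). Assume from now on that $\lambda_{\min}(M)\ge-2\Theta$, so that $Q\succeq\Theta I$.

Let $\lambda^\circ$ be the smallest eigenvalue of $C^\circ=Q^{-1/2}(B^\circ+8I)Q^{-1/2}$, and let $p^\circ$ be an associated unit eigenvector. These are determined before $\xi$ is drawn. By (3.6), the event

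$$|\xi^\top p^\circ|\ge2/P\tag{4.2}$$

has the required probability. We work on this event.

For $\mu\in\{8,10\}$ we have

$$B+\mu I\preceq Q\preceq B+\mu I+4\Theta I,\tag{4.3}$$

and in particular $C_\mu\preceq I$. The choice of $\ell$ gives

$$T_\ell(1+2\tau)\ge\tfrac12(1+2\sqrt\tau)^\ell\ge\tfrac12e^{\ell\sqrt\tau}\ge P^2.\tag{4.4}$$

*Case 1: $\lambda_{\min}(B)\le-9$.* An associated unit eigenvector $q$ satisfies $q^\top(B+8I)q\le-1$ and, by (4.3), $0<q^\top Qq\le4\Theta$. Hence $\lambda_{\min}(C_8)\le-2\tau$. Since $\|C_8-C^\circ\|\le8\tau P^{-2}$, we get $\lambda^\circ\le-3\tau/2$.

Let $\Pi$ be the spectral projector of $C_8$ for the eigenvalues at most $-\tau$. The remaining eigenvalues exceed $\lambda^\circ$ by at least $\tau/2$, so

$$\|(I-\Pi)p^\circ\|\le\frac2\tau\|(C_8-\lambda^\circ I)p^\circ\|\le16P^{-2}\le\frac1P.$$

Together with (4.2), this gives $\|\Pi\xi\|\ge1/P$.

Now expand $\xi$ in eigenvectors of $C_8$. We have $|T_\ell|\le1$ on $[-1,1]$, and $T_\ell$ is increasing on $[1,\infty)$. Therefore

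$$v_1^\top(B+8I)v_1=\xi^\top C_8\,T_\ell(I-2C_8)^2\xi\le1-\tau\,T_\ell(1+2\tau)^2\|\Pi\xi\|^2\le1-\tau P^2<0.$$

Thus $v_1\neq0$, and one of $\pm v_1/\|v_1\|$ satisfies (a).

*Case 2: $\lambda_{\min}(B)>-9$.* Here $B+10I\succeq I$, so (4.3) gives $Q\preceq(1+4\Theta)(B+10I)$. The spectrum of $C_{10}$ therefore lies in $[\tau,1]$, where $|1-t\varphi(t)|\le P^{-2}$ by (4.4). The condition number of $Q$ is at most $P/\Theta+4\le P$. Consequently the residual

$$\zeta=b+(B+10I)p=Q^{1/2}\big(I-C_{10}\varphi(C_{10})\big)Q^{-1/2}b$$

satisfies $\|\zeta\|\le P^{1/2}P^{-2}P\le1$.

If $\|p\|\le1$, then $p\in S$ and $\|b+Bp\|\le11$, which proves (b). Otherwise let $s=p/\|p\|\in S$. Then

$$b^\top s=\zeta^\top s-\|p\|\,s^\top(B+10I)s\le1-s^\top(B+10I)s.$$

It follows that $b^\top s+\frac12s^\top Bs\le-9-\frac12s^\top Bs<-4$, which proves (a). □

### 4.2 The method and its guarantee at one iteration

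The method has three variants. The *full* variant is deterministic, and the *matrix-free* and *lazy* variants are randomized.

**Algorithm 4.2 (Ordinal Direct Search)**

**Init.** *Choose $x_0$, $\alpha$, $P$, and a variant. Set $m=\lceil n^{2/3}\rceil$. For $k=0,1,\dots$, perform the following steps.*

1. *Apply Algorithm 3.1 at $x_k$ to obtain $b_k$, $w_k$, and access to $B_k$. Use $D_{\rm full}$ in the full variant, and a fresh copy of $D_{\rm rand}$ otherwise.*
2. *Compute a polling set $S_k$.*
   - *Full variant: read $B_k$ with $n$ products and use Lemma 4.1.*
   - *Matrix-free variant: apply Algorithm 4.1 with $M=0$ and $\Theta=K+10$.*
   - *Lazy variant: if $m$ divides $k$, read $B_k$ with $n$ products and store it as $\bar B$. Let $\bar\lambda$ be an eigenvalue of $\bar B$ of largest modulus, with unit eigenvector $\bar q$. Apply Algorithm 4.1 with $\Theta=16m$ and $M=(\bar q^\top B_k\bar q/\bar\lambda)\,\bar B$, taking $M=0$ if $\bar B=0$.*
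3. *Choose $s_k\in S_k$ minimizing $\|b_k+B_ks\|$, and designate the point $z_k=x_k+s_k$.*
4. *Let $x_{k+1}$ be a best point among $x_k$, $w_k$, and $x_k+S_k$.*

Call iteration $k$ *productive* if $f(x_k)-f(x_{k+1})\ge1$. This notion is used only in the analysis, since the algorithm cannot test it. At an unproductive iteration we have $f(x_k)-f(w_k)<1$. If moreover $x_k$ is not flat and the set in Step 1 is revealing, then Theorem 3.1 gives

$$\|\kappa_kb_k-\nabla f(x_k)\|\le1,\qquad\|\kappa_kB_k-\nabla^2f(x_k)\|\le3.\tag{4.5}$$

**Lemma 4.3** *Let iteration $k$ be unproductive. Suppose either that $x_k$ is flat, or that (4.5) holds with $\kappa_k>0$ and $S_k$ is adequate for $(\kappa_kb_k,\kappa_kB_k)$. Then*

$$\|\nabla f(z_k)\|<27,\qquad\lambda_{\min}(\nabla^2f(z_k))>-27.\tag{4.6}$$

**Proof.** If $x_k$ is flat, then $\|s_k\|\le1$ gives $\|\nabla f(z_k)\|\le5/2$ and $\|\nabla^2f(z_k)\|\le2$.

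Otherwise, every $s\in S_k$ satisfies $f(x_k+s)-f(x_k)>-1$. By (3.2) and (4.5),

$$\kappa_k\big(b_k^\top s+\tfrac12s^\top B_ks\big)>-1-\tfrac16-1-\tfrac32>-4.$$

Thus (a) fails in Definition 4.1, and (b) holds. The choice of $s_k$ is unaffected by positive scaling, so $\kappa_k\|b_k+B_ks_k\|\le22$. By (3.3) and (4.5),

$$\|\nabla f(z_k)\|\le22+1+3+\tfrac12,\qquad\lambda_{\min}(\nabla^2f(z_k))\ge-22-3-1.\qquad\square$$

## 5 Worst case complexity

The results of this section are stated in the original units.

**Theorem 5.1** *Let Assumptions 2.1 and 2.2 hold. Let $0<\alpha\le\frac1{27}\sqrt{\epsilon/\nu_H}$, define $K$ and $\Gamma$ by (3.1), and let $P$ satisfy (3.4). Run $N$ iterations of Algorithm 4.2.*

*Then at most $\Gamma$ of the points $z_0,\dots,z_{N-1}$ fail to be $\epsilon$-critical. This holds always for the full variant, and with probability at least $1-6N\sqrt{n/P}$ for each of the other two. The number of comparisons is at most*

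$$\begin{array}{ll}\mathcal O(Nn^2\log P)&\text{for the full variant,}\\[2pt]\mathcal O\big(Nn\sqrt{1+K}\,\log^3P\big)&\text{for the matrix-free variant,}\\[2pt]\mathcal O\big(n^2\log P+Nn^{4/3}\log^3P\big)&\text{for the lazy variant.}\end{array}$$

**Proof.** In the original units, (4.6) reads $\|\nabla f(z_k)\|<27\nu_H\alpha^2$ and $\lambda_{\min}(\nabla^2f(z_k))>-27\nu_H\alpha$. These inequalities imply (1.1). We may therefore argue in the rescaled units. The values $f(x_k)$ are nonincreasing, and their total decrease is at most $\Gamma$.

*Full variant.* By Lemmas 3.1, 4.1, and 4.3, every unproductive iteration satisfies (4.6). At most $\Gamma$ iterations are productive.

*The random events.* Conditionally on the past, the probability that $D_{\rm rand}$ is not revealing, or that the implication in Lemma 4.2 fails, is at most

$$3\sqrt{3n/P}+2\sqrt n/P\le6\sqrt{n/P}.$$

By a union bound, we may assume that neither happens during the run. At an unproductive iteration with $x_k$ not flat, (4.5) gives the first two inequalities in (4.1). To apply Lemma 4.3, it remains to check the third.

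*Matrix-free variant.* By (4.5), $\kappa_k\|B_k\|\le K+3\le\Theta$. Hence every unproductive iteration satisfies (4.6).

*Lazy variant.* Divide the run into consecutive blocks of $m$ iterations, the last possibly shorter. Call a block *rich* if $f$ decreases by at least $m$ over it. Call an iteration *exceptional* if it is productive or belongs to a rich block. In each block, the number of exceptional iterations is at most the decrease over that block. There are therefore at most $\Gamma$ exceptional iterations.

Let $k$ be any other iteration, with $x_k$ not flat, and let $k_0$ be the first iteration of its block. The block is not rich, so $f(x_{k_0})-f(w_{k_0})<m$. Whether or not $x_{k_0}$ is flat, Theorem 3.1 provides $\bar\kappa\ge0$ with

$$\|\bar\kappa\bar B-\nabla^2f(x_{k_0})\|\le1+2m.$$

Each iteration moves by at most 2, so $\|x_k-x_{k_0}\|\le2m$. Using (4.5), we obtain

$$\|\kappa_kB_k-\bar\kappa\bar B\|\le3+2m+(1+2m)\le8m.$$

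If $\bar B\neq0$, then $\|\bar B\|=|\bar\lambda|$, and the definition of $M$ gives

$$\|\kappa_kM-\bar\kappa\bar B\|=\big|\bar q^\top(\kappa_kB_k-\bar\kappa\bar B)\bar q\big|\le8m.$$

If $\bar B=0$, the left side is zero. In both cases $\kappa_k\|B_k-M\|\le16m=\Theta$. Hence every iteration that is not exceptional satisfies (4.6).

*Costs.* By Theorem 3.1, reading a whole matrix costs $\mathcal O(n^2\log P)$ comparisons. This dominates an iteration of the full variant. In the lazy variant it is done $\lceil N/m\rceil$ times. All other work in a randomized iteration costs $\mathcal O(n\sqrt\Theta\log^3P)$. Substituting the values of $\Theta$ and $m$ gives the stated bounds. □

**Corollary 5.1** *Let Assumptions 2.1 and 2.2 hold. Let $\delta\in(0,1)$ and $0<\epsilon\le\min\{\nu_g^2/\nu_H,\ \Delta^{2/3}\nu_H^{1/3}\}$. Choose*

$$\alpha=\tfrac1{27}\sqrt{\epsilon/\nu_H},\qquad N=\lceil4\Gamma\rceil,\qquad P=100\max\{K,\ nN^2/\delta^2\}.$$

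*Then at least three quarters of the designated points are $\epsilon$-critical. This holds always for the full variant, and with probability at least $1-\delta$ for each of the other two. The full, matrix-free, and lazy variants use, respectively,*

$$\tilde{\mathcal O}\Big(\frac{n^2\Delta\nu_H^{1/2}}{\epsilon^{3/2}}\Big),\qquad\tilde{\mathcal O}\Big(\frac{n\,\Delta\nu_g^{1/2}\nu_H^{1/4}}{\epsilon^{7/4}}\Big),\qquad\tilde{\mathcal O}\Big(n^2+\frac{n^{4/3}\Delta\nu_H^{1/2}}{\epsilon^{3/2}}\Big)$$

*comparisons. The hidden factors are at most of order $\log^3P$.*

**Proof.** Here $K=27\nu_g/\sqrt{\nu_H\epsilon}\ge1$ and $\Gamma=27^3\Delta\nu_H^{1/2}\epsilon^{-3/2}\ge1$. Condition (3.4) holds, and $6N\sqrt{n/P}\le\delta$. Apply Theorem 5.1. □

A designated point chosen uniformly at random is thus $\epsilon$-critical with probability at least $3/4-\delta$. For separate tolerances and fixed problem constants, the deterministic bound is

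$$\tilde{\mathcal O}\big(n^2\max\{\epsilon_g^{-3/2},\epsilon_H^{-3}\}\big).$$

For small $\epsilon$, no deterministic comparison-based method can always return a single $\epsilon$-critical point. To see this, fix $c>0$ small enough that the functions $f_t(x)=-c\arctan(x_1-t)$, $t\in\mathbb R$, satisfy both assumptions. They all give the same answers to all comparisons, so the method returns the same point $\hat x$ for each. For $t=\hat x_1$, the gradient at $\hat x$ has norm $c$.

The full and lazy variants have only $\alpha$ and $P$ as parameters, and restarts remove the need to know the problem constants. At stage $j=1,2,\dots$, run $2^j$ iterations from $x_0$ for each $\alpha\in\{2^{-1},\dots,2^{-j}\}$, with $P=100\,n\,16^j$.

**Corollary 5.2** *Under Assumptions 2.1 and 2.2, the designated points $z^{(1)},z^{(2)},\dots$ of the restarted full or lazy variant satisfy*

$$\liminf_{i\to\infty}\ \max\big\{\|\nabla f(z^{(i)})\|,\ -\lambda_{\min}(\nabla^2f(z^{(i)}))\big\}=0,$$

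*almost surely in the lazy case. For all sufficiently small $\epsilon$, an $\epsilon$-critical point is designated within the corresponding bound of Corollary 5.1, up to further logarithmic factors. In the lazy case this holds with probability at least $1-\epsilon^{3/2}/(\Delta\nu_H^{1/2})$.*

**Proof.** Let $\alpha$ be the largest power of two not exceeding $\frac1{27}\sqrt{\epsilon/\nu_H}$, and let $j$ be the least integer with $2^j>\Gamma$. As $\epsilon\to0$, the number $\Gamma$ grows like $\alpha^{-3}$, whereas $K$ grows like $\alpha^{-1}$. For small $\epsilon$, stage $j$ therefore includes this $\alpha$ and satisfies (3.4).

By Theorem 5.1, that run designates an $\epsilon$-critical point, with failure probability at most $2^{-j}<1/\Gamma$ in the lazy case. The first $j$ stages contain at most $j^2$ runs, each of at most $2^j\le2\Gamma$ iterations. This gives the bound on the cost.

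The failure probabilities are summable over $\alpha=2^{-i}$, so the Borel–Cantelli lemma gives the first assertion. □

## 6 Concluding remarks

The worst-case cost of second-order optimality in direct search depends on which points may be compared. A monotone method that only tests trial points against its current iterate can need exponentially many of them. Comparing trial points with one another gives, up to logarithmic factors, the orders of complexity obtained in [4, 19] from numerical information. Since only the ordering is used, the guarantees remain valid when the observed objective is any strictly increasing transformation of a function satisfying our assumptions, even a discontinuous one.

These are results on oracle complexity, and we report no numerical experiments. The construction uses exact comparisons at displacements that are high inverse powers of $P$, so a practical implementation would need more economical scales. We have also proved no lower bound for methods with unrestricted comparisons. Two natural next questions are what accuracy can be reached when nearly equal values may be misordered, and whether the chord correction of Section 3.3 extends to models of higher degree.
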